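# Covering a Pareto Front by Mixtures of k Operating Points: An O(√D log D log\* K)-Approximation without Extra Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $K$ operating points with $D$ objectives, we look for $k$ of them whose mixtures come as close as possible to dominating all the others. More generally, we minimize the worst regret over a polytope of linear preferences. We give a randomized algorithm with expected polynomial running time that returns at most $k$ points, with regret within a factor $O(\sqrt D\log D\log^*K)$ of the best $k$ points. If the preferences are given by an oracle, the dependence on $D$ is optimal up to logarithmic factors: polynomially many oracle calls cannot beat $\Omega(\sqrt{D/\log D})$. For the usual Pareto order, a factor $D^{o(1)}$ is impossible in polynomial time under Gap-ETH. The upper bound extends to stochastic bandit feedback, up to a prescribed precision and with problem specific sample complexity. The cover can also be made sparse.

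## 1 INTRODUCTION

A Pareto front is often too large to be inspected or deployed, so one has to choose a few representatives. Auer et al. (2016) raised this problem for operating points that are observed through noisy samples. Their asymmetric covering algorithm returns well separated points that approximately dominate the front. It does not control their number, and it treats a point as covered only if a single representative covers it.

Since the objectives are mean values, a user can also randomize between the representatives. By the minimax theorem, covering with such mixtures is the same as offering a nearly optimal point for every weighting of the objectives. These covers are called convex coverage sets in reinforcement learning (Roijers et al., 2013), approximate convex Pareto sets in optimization (Diakonikolas and Yannakakis, 2008), and regret-minimizing sets in databases (Nanongkai et al., 2010). We ask how closely an efficient algorithm can approach the best such cover by $k$ points, without exceeding $k$.

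Without mixtures, this is a case of the asymmetric $k$-center problem, which has a factor $O(\log^*k)$ algorithm (Panigrahy and Vishwanathan, 1998; Archer, 2001). For three objectives, a constant factor is possible (Diakonikolas and Yannakakis, 2009). These results rest on a distance between pairs of points. They do not apply directly when several representatives cover a point jointly.

With mixtures, the problem is solvable for two objectives (Chester et al., 2014) and NP-hard for three (Cao et al., 2017). The known guarantees in higher dimension are of two kinds. Some bound the regret by a function of $k$ and $D$, which can exceed the optimum of a given instance by any factor (Nanongkai et al., 2010; Cao et al., 2017). Others compete with the optimum but use more points, typically of order $Dk\log k$ (Diakonikolas and Yannakakis, 2008; Blum et al., 2016; Agarwal et al., 2017). We know of no earlier multiplicative guarantee that keeps the budget $k$ for $D\ge3$. Later work on bandits treats relaxations without mixtures (Kone et al., 2023), the entire front (Crepon et al., 2024), or small sets that serve each single objective (Xue et al., 2026).

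Our main result is a factor $O(\sqrt D\log D\log^*K)$ with at most $k$ points, together with a nearly matching lower bound in $D$ for preferences given by an oracle. Sections 2 and 3 introduce the notation and the success conditions. Section 4 presents the algorithm for known means, and Section 5 analyzes it. The lower bounds are in Section 6. Section 7 deals with bandit feedback and sparsity.

## 2 PRELIMINARIES

The operating points $i\in X=\{1,\dots,K\}$ have mean vectors $y_i\in\mathbb R^D$. A nonempty polytope $W\subset\mathbb R^D$ describes the possible preferences. The usual Pareto order corresponds to the probability simplex, and smaller polytopes model partial knowledge of the preferences.

A *mixture on* $S\subseteq X$ is a probability vector $\lambda$ supported on $S$. We write $y_\lambda=\sum_j\lambda_jy_j$, and $\lambda(T)$ for the weight of a set $T$.

**Definition 1.** Let $h(w)=\max_i w\cdot y_i$. The *regret* of a point, a mixture and a set under the preference $w$ is, respectively,
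$$g_i(w)=h(w)-w\cdot y_i,\qquad g_\lambda=\sum_j\lambda_jg_j,\qquad g_S=\min_{j\in S}g_j,$$
where $g_\emptyset=\infty$. The *radius* of $S$ is $R(S)=\max_{w\in W}g_S(w)$, and $R_k^*=\min_{|S|\le k}R(S)$. A mixture $\lambda$ *$t$-covers* $i$ if $g_\lambda\le g_i+t$.

Inequalities between functions are meant on all of $W$. For the simplex, $\lambda$ $t$-covers $i$ exactly when $y_i^d\le y_\lambda^d+t$ for every objective $d$. Differences of the $g_i$ are linear in $w$. Since regrets are nonnegative,
$$g_S\le g_\lambda/\lambda(S)\quad\text{whenever }\lambda(S)>0. \tag{1}$$

**Lemma 2.** *$R(S)\le t$ if and only if every point is $t$-covered by a mixture on $S$.*

*Proof.* We have $R(S)=\max_i\max_w\min_\lambda w\cdot(y_i-y_\lambda)$, where $\lambda$ ranges over the mixtures on $S$. Exchange $\max_w$ and $\min_\lambda$ by the minimax theorem. □

We also use the gaps
$$\Delta_i=\min_{w\in W}g_i(w),\qquad M(i,S)=\max\Big\{0,\ \max_{w\in W}\big(g_S(w)-g_i(w)\big)\Big\}.$$
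For the simplex, $M(i,\{j\})$ is the asymmetric distance of Auer et al. (2016), and $\Delta_i$ is at least their distance of $i$ to the Pareto front.

All inputs are rational. The polytope $W$ is given either by inequalities, or by a separation oracle together with a unary bound on the encoding length of its inequalities. In both cases the ellipsoid method solves two kinds of linear programs in polynomial time (Grötschel et al., 1988): those with a variable $w\in W$, and those with a constraint that is affine in $w$ and must hold for all $w\in W$.

In particular, $R(S)$ and $\Delta_i$ can be computed. For $a\ge1$, the condition $g_S\le a(g_i+t)$ can be tested as well, because
$$g_S(w)-ag_i(w)=a\,w\cdot y_i-(a-1)h(w)-\max_{j\in S}w\cdot y_j$$
is concave and piecewise linear.

## 3 SETTING AND SUCCESS CONDITIONS

In Sections 4–6 the means are known. In Section 7 they are unknown, and sampling point $i$ returns an independent random vector with mean $y_i$. Its centered coordinates are 1-subgaussian and may be correlated.

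A good cover without mixtures need not be good once mixtures are allowed.

**Example 1.** Let $W$ be the simplex, $k=2$, and $y_j=(j/4,1-j/4)$ for $j=0,\dots,4$. The two endpoints have radius $0$. Every pair that is optimal without mixtures omits an endpoint and has radius $1/4$.

We consider two requirements for the output $P\subseteq X$.

**Success Condition A** (small cover). For a factor $\alpha$ and a precision $\epsilon\ge0$,
$$|P|\le k\quad\text{and}\quad R(P)\le\alpha\max\{R_k^*,\epsilon\}.$$

**Success Condition B** (small and sparse cover). For $\epsilon_0>0$ and a separation $\sigma>0$, we require $|P|\le k$ and $R(P)\le\epsilon_0$. In addition, all $i\in P$ must satisfy
$$\Delta_i\le\epsilon_0\quad\text{and}\quad M(i,P\setminus\{i\})>\sigma.$$

Condition B adapts the second success condition of Auer et al. (2016) to mixtures and adds a budget. Convexity of $W$ is essential for any multiplicative guarantee.

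**Example 2.** Suppose that $W$ consisted only of the $D$ unit vectors, and that $y_i\in\{0,1\}^D$. Deciding whether $R_k^*=0$ is then the set cover problem. Hence no finite factor would be achievable in polynomial time unless P = NP.

## 4 ALGORITHM FOR SUCCESS CONDITION A

Algorithm 1 works with a guess $r>0$ for $R_k^*$. It first selects a set $F$ of *anchors*, each of which replaces a different point of an optimal solution. The points that $f$ can replace are
$$B(f)=\{j\in X\mid \text{for all } w\in W:\ g_j(w)\le r\Rightarrow g_f(w)\le4r\}.$$
When no further anchor exists, half of the remaining budget $\kappa=k-|F|$ suffices for a fractional cover. This slack lets us round without exceeding $k$.

Anchors play the role of the center capturing vertices of Panigrahy and Vishwanathan (1998). The plan of halving the budget and then covering recursively also comes from their work and from Archer (2001). The new ingredients are a halving argument for mixtures that does not depend on the dimension, and a rounding that loses only about $\sqrt D$.

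**Parameters.** Let
$$L=\lceil1+\ln D\rceil,\qquad m=\lceil\sqrt{DL}\,\rceil,\qquad\theta=L/m,$$
so that $L\le m\le D$. Let $c$ be the constant of Lemma 7 below. Fix an integer $C_1\ge e^2$ such that $2c\lceil\ln s\rceil^3\le(\ln s)^4\le\sqrt s$ for all $s\ge C_1$. Put $C_2=4(c+C_1)$.

**Linear programs.** For $A\subseteq X\setminus F$, the program $\mathrm{LP}_1(A,t)$ asks for capacities $x_j\ge0$, $j\in A$, with $\sum_jx_j\le\kappa/2$. For every $i\in X$ it also asks for a mixture $\lambda^i$ on $A\cup F$ that $t$-covers $i$ and has $\lambda^i_j\le x_j$ for all $j\in A$. Similar programs are used for separable matrix factorization (Bittorf et al., 2012).

The second program distinguishes mixtures with one large weight from mixtures whose weights outside $F$ are all small. Let
$$N(i)=\{j\notin F\mid\theta g_j\le g_i+4r\}.$$
The program $\mathrm{LP}_2$ asks for $x_j\ge0$, $j\notin F$, with $\sum_jx_j\le\kappa$. For every $i\in X$ it also asks for a vector $\nu^i\ge0$ on $X$, of total weight $z_i\le1$, such that
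$$z_i+\sum_{j\in N(i)}x_j\ge1,\qquad \nu^i_j\le\theta x_j\ \ (j\notin F),\qquad \sum_j\nu^i_j\,w\cdot(y_i-y_j)\le4rz_i\ \ (w\in W).$$

**Thinning.** The algorithm maintains a set $A\subseteq X\setminus F$, and $\rho$ always denotes the current value of $R(A\cup F)$. The subroutine $\mathrm{Thin}(\pi,a,t,n)$ draws a set $S$ containing each $j\notin F$ independently with probability $\min\{1,\pi_j\}$. Unspecified $\pi_j$ are zero. It then forms
$$A'=S\cup\{i\in A\mid\text{the test } g_{S\cup F}\le a(g_i+t)\text{ fails}\}.$$
It repeats the draw until $|A'|\le n$, and then replaces $A$ by $A'$.

---

**Algorithm 1** for selecting at most $k$ points

**Input:** $y_1,\dots,y_K$, $W$, $k$, and a guess $r>0$. The run aborts if $\kappa<0$, or if $\mathrm{LP}_1$ or $\mathrm{LP}_2$ is infeasible.

1. Start with $F=\emptyset$. While there are $f\in X$ and $w\in W$ with $g_F(w)>4r$ and $g_{X\setminus B(f)}(w)>r$, add $f$ to $F$. Set $\kappa=k-|F|$. If $\kappa\in\{0,1\}$, output $F$ and stop. Otherwise set $A=X\setminus F$.
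2. While $s=|A|/(D\kappa)>C_1$: set $\ell=\lceil\ln s\rceil$, solve $\mathrm{LP}_1(X\setminus F,10r)$, set $\pi_j=cD\ell^3x_j$, and call $\mathrm{Thin}(\pi,\ 1+1/\ell,\ 10r,\ 2cD\ell^3\kappa)$.
3. Solve $\mathrm{LP}_2$, set $\pi_j=2cLx_j$, and call $\mathrm{Thin}(\pi,\ 4/\theta,\ 4r,\ C_2L\kappa)$.
4. Set $\ell=\lceil1+\ln L\rceil$ and solve $\mathrm{LP}_1(A,\rho+10r)$. Set $\pi_j=8\ell x_j+1/L$ for $j\in A$, and call $\mathrm{Thin}(\pi,\ 2L,\ \rho+10r,\ (8\ell+4C_2)\kappa)$.
5. While $|A|>\kappa$: solve $\mathrm{LP}_1(A,\rho+10r)$. For $j\in A$, set $\pi_j=1$ if $x_j>2/3$ and $\pi_j=11/12$ otherwise. Call $\mathrm{Thin}(\pi,\ 6,\ \rho+10r,\ \tfrac{191}{192}|A|)$.

**Output:** $P=A\cup F$

---

**Theorem 3.** *There is an absolute constant $C$ such that the following holds for rational $y_1,\dots,y_K\in\mathbb R^D$, any $k\ge1$, and any polytope $W$ given as in Section 2. Running Algorithm 1 for polynomially many guesses and keeping the best output takes expected polynomial time. The result always satisfies $|P|\le k$ and*
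$$R(P)\le\alpha R_k^*,\qquad\text{where }\ \alpha=C\sqrt D\,(1+\ln D)(1+\log^*K).$$

The running time is polynomial in $D$ as well as in $K$. The constant $C$ given by the proof is very large, so the theorem describes what is possible in polynomial time and makes no claim about practical performance.

**Remark 4.** Suppose the $y_i$ are nonnegative and each objective is positive for some point. For $W=\{w\ge0\mid w\cdot y_i\le1\text{ for all }i\}$, homogeneity gives $R(P)=\max_{w\ge0,\,w\ne0}g_P(w)/h(w)$. This is the maximum regret ratio of Nanongkai et al. (2010). If $W$ is the dual unit ball of a polyhedral norm, then $R(P)$ is the Hausdorff distance between the convex hull of all points and that of the selected points. Theorem 3 applies to both problems.

## 5 ANALYSIS OF ALGORITHM 1

In the first two lemmas we assume $r\ge R_k^*$ and fix a set $O$ with $|O|\le k$ and $R(O)\le r$. For the final set of anchors, let
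$$O'=O\setminus\bigcup_{f\in F}B(f).$$
Since $f\in B(f)$, the sets $O'$ and $F$ are disjoint.

**Lemma 5.** *After Step 1 the following hold.*

*(a) $|O'|\le\kappa$ and $R(O'\cup F)\le4r$.*

*(b) For every $w\in W$ with $g_F(w)>10r$, two distinct points of $O'$ have regret at most $4r$ at $w$.*

*Proof.* Suppose $f$ is added because of $w$, and choose $o\in O$ with $g_o(w)\le r$. Then $o\in B(f)$, since all points outside $B(f)$ have regret above $r$ at $w$. For an earlier anchor $f'$ we have $g_{f'}(w)>4r$, so $o\notin B(f')$. Thus each anchor removes a new point from $O$, and $|O'|\le\kappa$. Wherever a removed point has regret at most $r$, some anchor has regret at most $4r$. This proves (a).

For (b), choose $o\in O$ with $g_o(w)\le r$. As $g_F(w)>4r$, we have $o\in O'$. Step 1 has ended, so the pair $(o,w)$ does not satisfy its loop condition. Hence there is $j\notin B(o)$ with $g_j(w)\le r$. By the definition of $B(o)$, there is $w'\in W$ with $g_j(w')\le r$ and $g_o(w')>4r$.

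Let $w''=(w+w')/2\in W$. For every point $i$ the function $g_i-g_j$ is linear, so
$$g_i(w)+g_i(w')=2g_i(w'')-2g_j(w'')+g_j(w)+g_j(w')\le2g_i(w'')+2r. \tag{2}$$
Taking $i=o$ gives $g_o(w'')>r$, and taking $i\in F$ gives $g_F(w'')>4r$. Choose $o'\in O$ with $g_{o'}(w'')\le r$. By these two inequalities, $o'\ne o$ and $o'\in O'$. Finally, (2) with $i=o'$ gives $g_{o'}(w)\le4r$. □

In particular, $\kappa\ge0$. If $\kappa\le1$, then (b) shows $R(F)\le10r$.

**Lemma 6.** *For every $A\subseteq X\setminus F$ with $R(A\cup F)\le t$, the program $\mathrm{LP}_1(A,t+10r)$ is feasible. The program $\mathrm{LP}_2$ is also feasible.*

*Proof.* Let $\Lambda$ be the set of mixtures on $O'\cup F$ that put weight at most $1/2$ on each point of $O'$. By Lemma 5(b), for every $w$ some $\lambda\in\Lambda$ has $g_\lambda(w)\le10r$. Applying the minimax theorem to $w\cdot(y_i-y_\lambda)$ shows that each $i$ is $10r$-covered by some $\lambda^i\in\Lambda$.

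By Lemma 2, each $o\in O'$ is $t$-covered by a mixture $\mu^o$ on $A\cup F$. Replace each $o$ in $\lambda^i$ by $\mu^o$. The resulting mixture $(t+10r)$-covers $i$. Its weight on $j\in A$ is at most
$$x_j=\tfrac12\sum_{o\in O'}\mu^o_j,$$
and $\sum_jx_j\le|O'|/2\le\kappa/2$.

For $\mathrm{LP}_2$, let $x$ be the indicator of $O'$. By Lemmas 2 and 5(a), each $i$ is $4r$-covered by a mixture $\lambda$ on $O'\cup F$. If some $j\in O'$ has $\lambda_j\ge\theta$, then $j\in N(i)$ by (1), and we take $\nu^i=0$. Otherwise we take $\nu^i=\lambda$. □

Thus a run with $r\ge R_k^*$ never aborts. The next lemma compares the regret of a random set with that of a mixture, for all preferences at once.

**Lemma 7.** *There is an absolute integer constant $c\ge64$ with the following property. Let $\lambda$ be a mixture, let $\ell\ge1$ and $1\le m\le D$, and let $T$ contain each point $j$ independently with probability $p_j$.*

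*(a) If $p_j\ge\min\{1,cD\ell^3\lambda_j\}$ for all $j$, then $g_T\le(1+1/\ell)g_\lambda$ with probability at least $1-2e^{-\ell}$.*

*(b) If $p_j\ge\min\{1,cm\lambda_j\}$ for all $j$, then $g_T\le(4D/m)g_\lambda$ with probability at least $1-3e^{-m}$.*

*(c) If $p_j\ge\min\{1,8\ell\lambda_j\}$ and $p_j\ge\beta>0$ on the support of $\lambda$, then $g_T\le(2/\beta)g_\lambda$ with probability at least $1-e^{-\ell}$.*

*Proof.* We use uniform convergence for halfspaces in $\mathbb R^D$, which have VC dimension $D+1$ (Talagrand, 1994; Li et al., 2001). It states that for $N$ independent draws and $u\ge1$, with probability at least $1-e^{-u}$ the empirical frequency of every halfspace is within $c_0\sqrt{(D+u)/N}$ of its probability. Here $c_0\ge1$ is an absolute constant. We set $c=\lceil64c_0^2\rceil$.

For $a>1$, the set $H_a(w)=\{j\mid g_j(w)\le ag_\lambda(w)\}$ is cut out by a halfspace. Markov's inequality gives $\lambda(H_a(w))\ge1-1/a$.

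Draw $N$ independent points from $\lambda$, where $N$ is Poisson with mean $\tau$. Each $j$ then appears independently with probability $1-e^{-\tau\lambda_j}\le\min\{1,\tau\lambda_j\}$. Moreover, $N\ge\tau/2$ except with probability $e^{-\tau/8}$.

(a) Take $\tau=cD\ell^3$, so that the draws can be coupled to lie in $T$. Except with probability $2e^{-\ell}$, we have $N\ge\tau/2$ and all frequencies are accurate to
$$c_0\sqrt{\frac{2(D+\ell)}{cD\ell^3}}\le\frac1{4\ell}.$$
Each set $H_{1+1/\ell}(w)$ has probability at least $1/(2\ell)$ and therefore meets $T$.

(b) Take $\tau=cD$, and call the draws $j_1,\dots,j_N$. Except with probability $2e^{-D}$, we have $N\ge cD/2$ and all frequencies are accurate to $1/4$. Then every $H_2(w)$ contains at least $N/4$ draws.

Consider the mixtures $\mu$ of the draws with all weights $\mu_n\le4/N$. For each $w$, one of them satisfies $g_\mu(w)\le2g_\lambda(w)$. The function
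$$g_\mu(w)-2g_\lambda(w)=w\cdot(2y_\lambda-y_\mu)-h(w)$$
is concave in $w$ and affine in $\mu$. By the minimax theorem, a single such $\mu$ satisfies $g_\mu\le2g_\lambda$ on all of $W$.

Now keep each draw independently with probability $m/D$. The kept draws form a Poisson sample of mean $cm$, so they can be coupled to lie in $T$. Given the draws, the kept $\mu$-weight has mean $m/D$ and consists of independent terms of size at most $8/(cD)$. By the Chernoff bound it is at least $m/(2D)$, except with probability $e^{-cm/64}\le e^{-m}$. The claim follows from (1).

(c) The sum $Y=\sum_{j\in T}\lambda_j/p_j$ has mean 1. Its nonconstant terms are independent and at most $1/(8\ell)$. The Chernoff bound gives $Y\ge1/2$ except with probability $e^{-\ell}$. Then $\lambda(T)\ge\beta/2$, and (1) applies. □

We apply this lemma to $T=S\cup F$, in which the anchors have $p_j=1$.

**Lemma 8.** *In any run, each draw of Thin meets its size bound with probability at least $1/192$.*

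*Proof.* For Steps 2–4 we show $\mathbb E|A'|\le n/2$, so that Markov's inequality applies.

*Step 2.* Since $\lambda^i_j\le x_j$ outside $F$, Lemma 7(a) shows that each $i\in A$ fails its test with probability at most $2e^{-\ell}\le2/s$. Hence
$$\mathbb E|A'|\le cD\ell^3\kappa/2+2D\kappa\le cD\ell^3\kappa.$$

*Step 3.* Fix $i\in A$. If $z_i<1/2$, then $\sum_{j\in N(i)}x_j>1/2$, so $S$ misses $N(i)$ with probability at most $e^{-cL}$. If $S$ meets $N(i)$, then $i$ passes its test.

If $z_i\ge1/2$, then $\lambda=\nu^i/z_i$ is a mixture that $4r$-covers $i$. Outside $F$ it satisfies $cm\lambda_j\le2cm\theta x_j=\pi_j$. Also $4D/m\le4/\theta$, since $m^2\ge DL$. By Lemma 7(b), $i$ fails with probability at most $3e^{-m}$.

In both cases the failure probability is at most $3e^{-L}\le2/D$. As $|A|\le C_1D\kappa$ after Step 2,
$$\mathbb E|A'|\le2cL\kappa+2C_1\kappa\le C_2L\kappa/2.$$

*Step 4.* Here $|A|\le C_2L\kappa$. By Lemma 7(c) with $\beta=1/L$, each test fails with probability at most $e^{-\ell}\le1/L$. Hence
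$$\mathbb E|A'|\le4\ell\kappa+2|A|/L\le(4\ell+2C_2)\kappa.$$

*Step 5.* Since $\sum_jx_j\le\kappa/2$, at most $3\kappa/4$ points have $x_j>2/3$. As $|A|>\kappa$, at least $|A|/4$ points $i\in A$ have $x_i\le2/3$. Fix such a point. Its mixture has $\lambda^i_i\le2/3$, and $i\notin S$ with probability $1/12$.

Independently of this event, the $\lambda^i$-weight of the other points of $A\setminus S$ has mean at most $1/12$. So this weight is at most $1/6$ with probability at least $1/2$. If both events occur, then $\lambda^i(S\cup F)\ge1/6$. By (1), $i$ then passes its test and is removed.

The expected fraction of $A$ that is removed is therefore at least $1/96$. This fraction lies in $[0,1]$, so it is at least $1/192$ with probability at least $1/192$. □

**Lemma 9.** *A call of Thin gives $R(A'\cup F)\le a(\rho+t)$.*

*Proof.* Fix $w$, and choose $i\in A\cup F$ with $g_i(w)\le\rho$. If $i\in A'\cup F$, the bound holds at $w$. Otherwise $i$ passed its test, and $g_{S\cup F}(w)\le a(\rho+t)$. □

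*Proof of Theorem 3.* Let $r\ge R_k^*$. We have already dealt with $\kappa\le1$. For $\kappa\ge2$, the run does not abort, and Step 5 ensures $|P|\le\kappa+|F|=k$. We follow $\rho$ by Lemma 9, starting from $\rho=0$.

Each iteration of Step 2 replaces $s$ by at most $(\ln s)^4$. So there are $O(1+\log^*K)$ iterations. The value $\ln s$ at least halves each time, and it is at least 2 at the start of the last iteration. Hence the values $1/\ell$ sum to at most 1, and the factors $1+1/\ell$ have product at most $e$. After Step 2 we thus have $\rho+10r=O(1+\log^*K)\,r$.

Step 3 multiplies $\rho+10r$ by $O(1/\theta)=O(\sqrt{D/L})$, and Step 4 multiplies it by $O(L)$.

Each iteration of Step 5 multiplies it by at most 12. There are at most $1+192\ln(8\ell+4C_2)$ iterations, where $\ell=\lceil1+\ln L\rceil$. Together they contribute a factor $O(\ell^{480})=O(\sqrt L)$.

The product of these factors gives
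$$R(P)=O\big(\sqrt D\,L\,(1+\log^*K)\big)\,r,$$
which is at most $\alpha r/2$ for a suitable $C$.

It remains to choose the guesses and bound the time. The radius of any nonempty set is the value of a linear program whose inequalities have polynomial encoding length. So it is zero or lies in $[2^{-b},2^b]$, for a known polynomially bounded $b$. We try all powers of two from some value below $2^{-b}/\alpha$ up to $2^b$. If $R_k^*>0$, one guess lies in $[R_k^*,2R_k^*]$. If $R_k^*=0$, the smallest guess gives $R(P)<2^{-b}$, and hence $R(P)=0$.

Membership in $B(f)$ is decided by $K$ linear programs over the polytope $\{w\in W\mid g_j(w)\le r\}$. To test the loop condition of Step 1, we try every $f$ and every candidate $i$ for the maximizer in $h(w)$. We then maximize the common slack of
$$w\cdot(y_i-y_j)>4r\ \ (j\in F),\qquad w\cdot(y_i-y_j)>r\ \ (j\notin B(f)).$$
The loop condition forces a best point at $w$ to lie in $B(f)$, so $g_f(w)\le4r$ and $f\notin F$. Step 1 therefore has at most $K$ iterations for any guess.

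Only subsets and their exact radii are passed between the later steps, so all encoding lengths stay polynomial. By Lemma 8, each call of Thin needs $O(1)$ draws in expectation. □

## 6 LOWER BOUNDS

The first bound is unconditional. It shows that the exponent $1/2$ in Theorem 3 cannot be lowered when $W$ is given by an oracle. Hiding a random set in this way is a standard device for value oracles (e.g., Goemans et al., 2009).

**Theorem 10.** *Let $b=\lceil\log_2(q+1)\rceil+2\le D/6$ and $k=\lfloor\sqrt{bD/6}\rfloor$. Consider any randomized algorithm that returns at most $k$ points after at most $q$ calls to a separation or linear optimization oracle for $W$. There is an instance with $K=D$ and $W$ contained in the simplex such that $R_k^*\le b/k^2$, while $R(P)\ge1/k$ with probability at least $3/4$. The ratio of these bounds is at least $\frac15\sqrt{D/b}$.*

*Proof.* Let $y_j$ be the negative $j$-th unit vector, so that $g_j(w)=w_j-\min_iw_i$. For a uniformly random set $T$ of $k$ points, define
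$$W_0=\{w\text{ in the simplex}\mid w_j\le1/k\text{ for all }j\},\qquad W_T=\{w\in W_0\mid w(T)\le b/k\}.$$
As $k\le D/6$, the polytope $W_T$ is nonempty. For $W=W_T$ we have $R(T)\le b/k^2$.

For fixed $w\in W_0$, the quantity $k\,w(T)$ is a sum of $k$ values in $[0,1]$ drawn without replacement. Its mean is $k^2/D\le b/6$. The Chernoff bound remains valid without replacement (Hoeffding, 1963) and gives
$$\Pr(w\notin W_T)\le(e/6)^b\le2^{-b}.$$

Fix an oracle for $W_0$. Let the oracle for $W_T$ give the same answer whenever that answer is valid for $W_T$. Fix the algorithm's random bits and run it on $W_0$. Each answer remains valid provided at most one specific vector of $W_0$ lies in $W_T$, namely the query point or the returned maximizer. Extend the output $P$ to $k$ points, and let $w_P\in W_0$ be uniform on them.

With probability at least $1-(q+1)2^{-b}\ge3/4$, all these vectors and $w_P$ lie in $W_T$. The run on $W_T$ is then identical, and $R(P)\ge g_P(w_P)=1/k$. Averaging gives a fixed $T$ as claimed. Finally, $k/b\ge\sqrt{D/(24b)}$. □

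For polynomial $q$ the ratio is $\Omega(\sqrt{D/\log D})$. By truncation, the same order holds with constant probability for an expected polynomial number of calls.

The second bound concerns explicit instances with the usual Pareto order. Call a set of $p$ vertices in a graph *$\gamma$-dense* if it spans at least $\gamma\binom p2$ edges. Manurangsi (2017) proved the following under the Gap Exponential Time Hypothesis (Gap-ETH). For any function $\eta(n)=o(1)$, no polynomial-time algorithm, given an $n$-vertex graph and $p$, distinguishes graphs with a $p$-clique from graphs in which every $p$ vertices span at most $n^{-\eta(n)}\binom p2$ edges. For randomized algorithms we assume the randomized form of the hypothesis.

**Theorem 11.** *Under Gap-ETH, no polynomial-time algorithm guarantees $|P|\le k$ and $R(P)\le D^{o(1)}R_k^*$, even if $W$ is the simplex and $K\le D$.*

*Proof.* Let $G$ be the adjacency matrix of an $n$-vertex graph, let $p\ge2$, and let $\Gamma\ge1$ be an integer. For $z\ge0$ write $|z|=\sum_vz_v$. Consider the $2n$ inequalities
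$$(Gz)_v-(p-1)z_v\ge0,\qquad |z|-pz_v\ge0,$$
abbreviated as $Qz\ge0$. The uniform distribution on a $p$-clique satisfies them. So we may assume that some probability vector $z^0$ satisfies them, as otherwise a linear program shows that there is no $p$-clique.

Put $H=8p\Gamma$ and $J=2(\Gamma+1)$. We use $D=n+2n+1$ objectives in three blocks, and two operating points for each vertex $v$:
$$a_v=(-He_v,\ 0,\ 0),\qquad b_v=J\,(He_v,\ HQe_v,\ -1).$$
Let $k=n+p$. For a probability vector $z$ with $Qz\ge0$, mix the $a_v$ and $b_v$ with weights proportional to $z_v$ and $z_v/J$. The resulting vector $u(z)$ is at least $(0,0,-1)$ in every objective.

If there is a $p$-clique, select all $b_v$ and the $a_v$ of the clique. Taking $z$ uniform on the clique gives a mixture that $1$-covers every $a_v$. Hence $R_k^*\le1$.

Conversely, suppose $|P|\le k$ and $R(P)\le\Gamma$. The first block forces every $b_v$ into $P$. So $S=\{v\mid a_v\in P\}$ has at most $p$ elements. By Lemma 2, some mixture on $P$ is at least $u(z^0)-\Gamma$ in every objective. Write its weights as $\lambda_v$ on $a_v$ and $z_v/J$ on $b_v$. With $\xi=1/(8p)$, the three blocks give
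$$z_v\ge\lambda_v-\xi,\qquad Qz\ge-\xi,\qquad |z|\le\Gamma+1.$$
Thus $\lambda(S)=1-|z|/J\ge1/2$ and $z(S)\ge3/8$. Summing the first family of inequalities over $S$ yields
$$\mathbf 1_S^\top Gz\ge\tfrac38(p-1)-\tfrac18\ge\tfrac14(p-1).$$

The second family gives $z_v\le(\Gamma+2)/p$. So $pz/(\Gamma+2)$ lies in $[0,1]^n$ and has sum at most $p$. It is therefore a convex combination of indicators of sets with at most $p$ elements. One such set $T$ satisfies
$$\mathbf 1_S^\top G\mathbf 1_T\ge\frac{p(p-1)}{4(\Gamma+2)}.$$
Hence $S\cup T$ has at most $2p$ vertices and spans at least $\binom p2/(4(\Gamma+2))$ edges. If it has fewer than $p$ vertices, extend it arbitrarily. Otherwise a random $p$-subset keeps each edge with probability at least $1/6$. In both cases there is a $\frac1{24(\Gamma+2)}$-dense set of $p$ vertices.

A factor $\Gamma=D^{o(1)}=n^{o(1)}$ would therefore solve Manurangsi's problem, by testing whether $R(P)\le\Gamma$. □

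**Remark 12.** These bounds leave the exact exponent of $D$ open for explicitly given $W$. They do not address the factor $\log^*K$.

## 7 BANDIT FEEDBACK AND SUCCESS CONDITION B

### 7.1 Learning a Small Cover

We now let the means be unknown and assume that $W$ is contained in the simplex. A best $k$-point cover may contain compromise points that are optimal for no preference, and elimination eventually discards these. Algorithm 2 therefore stores a candidate cover in every round.

---

**Algorithm 2** for learning a cover from samples

**Input:** $k$, $W$, and $\epsilon,\delta\in(0,1)$. Initially all points are active.

For $n=0,1,\dots,\lceil\log_2(1/\epsilon)\rceil$, with $\beta_n=2^{-n}$:

1. Take $\lceil8\beta_n^{-2}\ln(4KD(n+1)^2/\delta)\rceil$ new samples of each active point. Round their means to the nearest multiples of $\beta_n$. A hat denotes a quantity computed from these estimates on the active points.
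2. Compute $P_n$ from the estimates by Theorem 3, and set $U_n=\hat R(P_n)+2\beta_n$.
3. Deactivate all points with $\hat\Delta_i>3\beta_n$.

**Output:** the set $P_n$ with the smallest $U_n$

---

**Theorem 13.** *Let $W$ be contained in the simplex, and let $\alpha\ge1$ be as in Theorem 3. With probability at least $1-\delta$, Algorithm 2 meets Success Condition A with factor $5\alpha$ and precision $\epsilon$, using*
$$O\Big(\sum_i\frac1{(\Delta_i^\epsilon)^2}\log\frac{2KD}{\delta\Delta_i^\epsilon}\Big)$$
*samples, where $\Delta_i^\epsilon=\min\{1,\max\{\Delta_i,\epsilon\}\}$.*

*Proof.* By the subgaussian tail bound and a union bound, with probability at least $1-\delta$ all rounded estimates of every round $n$ are accurate to $\beta_n$. Assume this event.

As long as all points with $\Delta_i=0$ are active, the active points attain $h(w)$ for every $w\in W$. Thus $|\hat g_i-g_i|\le2\beta_n$. Step 3 then removes only points with $\Delta_i>\beta_n$, so this property persists. It follows that $R(P_n)\le U_n$ in every round.

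Choose an optimal set $O$ that is minimal under inclusion. Each $o\in O$ is the best point of $O$ for some preference, so $\Delta_o\le R_k^*$. Let $n$ be the first round with $\beta_n\le\max\{R_k^*,\epsilon\}$. No earlier round removes a point of $O$. Hence
$$U_n\le\alpha(R_k^*+2\beta_n)+2\beta_n\le5\alpha\max\{R_k^*,\epsilon\}.$$

Step 3 removes every point with $\Delta_i>5\beta_n$. So $i$ is sampled in round $n$ only if $\beta_n\ge\Delta_i^\epsilon/10$. Summing the geometrically growing sample sizes proves the bound. □

### 7.2 Making the Cover Sparse

Every directed graph has an independent set from which each vertex can be reached along at most two arcs (Chvátal and Lovász, 1974). The asymmetric covering algorithm of Auer et al. (2016, Algorithm 3) computes such a set in polynomial time. For a suitable graph it also handles mixtures.

**Lemma 14.** *Given the means, a nonempty set $P$, and $t>0$, one can compute in polynomial time a set $P'\subseteq P$ with*
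$$g_{P'}\le g_P+(D+1)(D+2)\,t\qquad\text{and}\qquad M(i,P'\setminus\{i\})>t\ \text{ for all }i\in P'.$$
*Only the means of the points in $P$ are needed.*

*Proof.* For $i\in P$ let $\tilde g_i=g_i-g_P\ge0$, the regret within $P$. For $j\ne i$, draw an arc from $j$ to $i$ if $\tilde g_j\le(D+1)(\tilde g_i+t)$. Let $P'$ be an independent set as above.

For each $w$, some $i\in P$ has $\tilde g_i(w)=0$. Following at most two arcs backwards from $i$ leads to a point $j\in P'$ with $\tilde g_j(w)\le(D+1)(D+2)t$.

Suppose $M(i,P'\setminus\{i\})\le t$ for some $i\in P'$. By the minimax theorem, a mixture on $P'\setminus\{i\}$ $t$-covers $i$. By Carathéodory's theorem we may assume that it uses at most $D+1$ points. One of them has weight at least $1/(D+1)$ and hence has an arc to $i$. This contradicts independence. □

**Theorem 15.** *Let $W$ be contained in the simplex, let $\epsilon_0\in(0,1]$, and suppose that $R_k^*\le\epsilon:=\epsilon_0/(10\alpha)$. Then Success Condition B can be met with separation $\sigma=\epsilon_0/(4(D+2)^2)$ and probability at least $1-2\delta$. The number of samples is that of Theorem 13 plus $O(kD^4\epsilon_0^{-2}\log(2kD/\delta))$.*

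*Proof.* With probability at least $1-\delta$, Algorithm 2 returns $P$ with $|P|\le k$ and $R(P)\le\epsilon_0/2$. Put $t=2\sigma$. Using the additional samples, estimate the means in $P$ to accuracy $t/4$, with failure probability at most $\delta$. Apply Lemma 14 to these estimates.

Passing to the true means changes each of the two conclusions by at most $t/2$. Hence $M(i,P'\setminus\{i\})>\sigma$ for all $i\in P'$, and
$$R(P')\le\epsilon_0/2+(D+2)^2t=\epsilon_0.$$
By the separation, each $i\in P'$ is the best point of $P'$ for some $w$. Therefore $\Delta_i\le g_{P'}(w)\le\epsilon_0$. □

We do not claim that this separation or these sample bounds are optimal.
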